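# Back Up the Penalty: When Behavior-Regularized Switching Is Safe in Constrained Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-regularized constrained offline RL (DRCORL; Guo et al., 2025) switches between a reward objective and a cost objective, and adds to both a KL penalty toward the behavioral policy. The penalty enters only the actor, and the convergence analysis omits it. We ask what happens when it is kept, in the same tabular natural-gradient setting. The answer depends on whether the critics back it up. If they back up any fixed fraction less than one, the method can cycle forever. There is a three-state problem, with exact critics and safe data, on which nearly all iterates have nearly maximal cost and every iterate has negligible reward. If the critics back up the whole penalty, then in every problem with safe data, every iterate is safe up to step-size and critic error. We identify the reward attained and the temperature needed to repair unsafe data. We also show that gradient manipulation then converges linearly at a constant step size, whereas plain switching does not converge.

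## 1 Introduction

An offline safe RL agent must earn reward, respect a cost budget and stay near its data. DRCORL (Guo et al., 2025) meets the last requirement with a reverse KL penalty toward a diffusion model of the behavioral policy. For the first two, it takes reward steps when the estimated cost is low, cost steps when it is high, and manipulated-gradient steps in between.

Two features put this design outside existing theory. First, both branches carry the penalty, while the switch looks only at the cost. A cost step can therefore raise the cost. Second, the diffusion score supplies the gradient of the penalty without evaluating it, and the critics never see it. Guo et al. remove the penalty in their proof and argue informally that it does not change the essential dynamics. This leaves a question:

> *Can a penalty that pulls toward a safe behavioral policy make the learner unsafe, and if so, what prevents it?*

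Our contributions are: ① a counterexample in which any incomplete backup of the penalty causes recurrent, nearly maximal violations; ② a proof that full backup keeps every iterate safe and gives a last-iterate reward guarantee, with errors independent of the numbers of states and actions; and ③ a linear convergence theorem for gradient manipulation under full backup.

## 2 Preliminary

Consider a finite constrained MDP (CMDP) with kernel $P$, initial distribution $\rho$, discount $\gamma\in(0,1)$, and reward and cost $r,c\in[0,M]$. Action sets may depend on the state. Put $H=1/(1-\gamma)$. For a function $f(s,a)$, let $V_f^\pi,Q_f^\pi,A_f^\pi$ be the value, action-value and advantage functions, and let $\operatorname{osc}f=\max f-\min f$.

The behavioral policy $\pi_b$ has full support. It may be a learned model, since we use it only as the reference of the penalty. With $\ell_\pi=\log(\pi/\pi_b)$, define
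$$R(\pi)=V_r^\pi(\rho),\qquad C(\pi)=V_c^\pi(\rho),\qquad K(\pi)=V_{\ell_\pi}^\pi(\rho).$$
Thus $K$ is the expected discounted sum of the per-state KL divergences. Measuring divergence this way, the offline safe RL problem with budget $l$ and radius $B$ is
$$\max_\pi R(\pi)\quad\text{s.t.}\quad C(\pi)\le l,\quad K(\pi)\le B. \tag{1}$$

## 3 Methodology

### 3.1 Placing the Penalty

Fix a temperature $\beta>0$. If the critics back up a fraction $\lambda\in[0,1]$ of the penalty, the two softmax natural-gradient directions are
$$g_r=Q_r^\pi-\tfrac1\beta\big(\ell_\pi+\lambda\gamma PV^\pi_{\ell_\pi}\big),\qquad g_c=-Q_c^\pi-\tfrac1\beta\big(\ell_\pi+\lambda\gamma PV^\pi_{\ell_\pi}\big).$$
The actor objectives in Section 4.2 of Guo et al. correspond to $\lambda=0$. Starting from $\pi_0=\pi_b$, the update is
$$\pi_{t+1}\propto\pi_t\exp\big(\beta\eta_t[w_tg_r+(1-w_t)g_c+e_t]\big). \tag{2}$$
The critic error satisfies $\|e_t\|_\infty\le\varepsilon$, and the cost estimate satisfies $|\hat C_t-C(\pi_t)|\le\varepsilon$. Given thresholds $l^-\le l^+$ and step sizes $0<\eta\le\bar\eta\le1$, there are three kinds of step:

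- **Reward step**, if $\hat C_t\le l^-$: take $w_t=1$ and $\eta_t=\eta$.
- **Cost step**, if $\hat C_t>l^+$: take $w_t=0$ and $\eta_t=\eta$.
- **Band step**, otherwise: a *band rule* chooses any $w_t\in[0,1]$ and $\eta_t\in[\eta,\bar\eta]$.

DRCORL's band rule is gradient manipulation (Yu et al., 2020; Gu et al., 2024a):
$$\alpha_\diamond=\frac12\left(1+\frac{\max\{0,-\langle g_r,g_c\rangle\}}{\|g_\diamond\|^2}\right),\qquad w_t=\frac{\alpha_r}{\alpha_r+\alpha_c},\qquad \eta_t=\eta(\alpha_r+\alpha_c), \tag{3}$$
where $\diamond\in\{r,c\}$. Directions are taken modulo functions of the state. Any inner product on this quotient that depends continuously on $\pi$ is allowed, such as the Euclidean one on centered logits.

### 3.2 Incomplete Backup

All proofs are in Appendix A.

**Theorem 3.1 (Unsafe cycles).** *Fix $\gamma\in(0,1)$, $\beta>0$, $\lambda_0\in[0,1)$ and $\delta\in(0,1/2)$. There is a CMDP with three non-absorbing states, in which every policy has cost in $[0,1]$ and $C(\pi_b)<\delta$, with the following property. Take exact critics, any thresholds $\delta\le l^-\le l^+\le1-\delta$ (possibly varying with $t$), any band rule, and any sufficiently small $\bar\eta$. Let $R^*=\max_\pi R(\pi)$, which is attained at zero cost.*

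1. *If $\lambda\le\lambda_0$, the set $\{t:C(\pi_t)>1-\delta\}$ has lower density at least $1-\delta$. The iterates do not converge, and $R(\pi_t)\le\delta R^*$ for every $t$.*
2. *If $\lambda=1$, then $C(\pi_t)<\delta$ for every $t$, and $\liminf_t R(\pi_t)\ge(1-\delta)R^*$.*

*Both statements hold for rule (3) at all sufficiently small $\eta$.*

Smaller steps and different slack do not remove the violations, and selecting a checkpoint does not recover the reward.

In the example, the behavioral policy takes a main road and drives carefully. Reward steps send the learner onto a safe detour while teaching it to drive dangerously on the road. The penalty then pulls it back onto the road, because the choice at the junction is undercharged for the divergence that follows. Cost steps carry the same pull. They slowly erase the dangerous habit, along with everything else learned, and the cycle restarts.

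### 3.3 Full Backup

For $p\in[0,1]$, let $\pi^{(p)}$ maximize $pV_r^\pi-(1-p)V_c^\pi-V^\pi_{\ell_\pi}/\beta$ from every state. Put
$$\psi(p)=C(\pi^{(p)}),\qquad \kappa=\beta H^2M,\qquad \Delta=(1+2\kappa)\big(\varepsilon+\tfrac12\kappa M\bar\eta\big),\qquad T_0=\lceil\eta^{-1}\log(1/\eta)\rceil .$$

**Theorem 3.2 (Safety and reward).** *Let $\lambda=1$ and $2\varepsilon+\kappa M\bar\eta\le M$. The following hold for every CMDP and every band rule.*

1. *If $C(\pi_b)\le l^+$, then $C(\pi_t)\le l^++\Delta$ for every $t$.*
2. *If $\psi(0)\le l^+$, the same bound holds for $t\ge T_0$. If $\psi(0)>l^++\Delta$, then $C(\pi_t)>l^+$ for every $t$.*
3. *Suppose $\psi(0)<l^--\Delta$. Let $p^\star$ be the largest $p\le1$ such that $\psi\le l^--\Delta$ on $[0,p]$, and let $\pi^\star=\pi^{(p^\star)}$. Then*
$$R(\pi_t)\ge R(\pi^\star)-(l^+-l^-)-5\Delta\qquad\text{for all }t\ge2T_0.$$
*Every policy with $C(\pi)\le l^--\Delta$ satisfies*
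$$R(\pi)-R(\pi^\star)\le\frac{K(\pi)-K(\pi^\star)}{\beta p^\star}. \tag{4}$$
*Moreover, $p^\star\ge\min\{1,\xi/(2MH)\}$, where $\xi=l^--\Delta-\min_\pi\{C(\pi)+K(\pi)/\beta\}$.*

By (4), $\pi^\star$ solves (1) with budget $l^--\Delta$ and radius $K(\pi^\star)$.

Part 2 settles the case of unsafe data. As $\beta$ grows, $\psi(0)$ decreases continuously from $C(\pi_b)$ to $\min_\pi C(\pi)$. In the limit of small steps and exact critics, the method reaches the threshold exactly when $\beta$ is large enough that $\psi(0)\le l^+$.

The theorem also says when actor-only regularization is harmless. Suppose all per-state KL divergences stay below $\epsilon_{\rm dist}$. A run with $\lambda<1$ is then a run with $\lambda=1$ and extra critic error at most $(1-\lambda)H\epsilon_{\rm dist}/\beta$. This supports the informal argument of Guo et al. when the resulting $\Delta$ is small.

### 3.4 Gradient Manipulation

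Theorem 3.2 holds for any band rule. The particular rule (3) does more: it removes the oscillation caused by a constant step size.

**Theorem 3.3 (Linear convergence).** *Let $\lambda=1$, $\varepsilon=0$ and $\psi(0)<l^-<l^+<\psi(1)$. For every sufficiently small $\eta$, rule (3) takes only finitely many reward and cost steps, and*
$$\|\pi_t-\pi^{(p_\infty)}\|=O\big((1-\eta/2)^t\big)$$
*for some $p_\infty\in(0,1)$ with $\psi(p_\infty)\in[l^-,l^+]$. The implied constant may depend on the run. The limit solves (1) exactly, with its own cost and divergence as budget and radius. In contrast, for small $\bar\eta$, no run with all $w_t\in\{0,1\}$ converges.*

## 4 Practical Algorithm

Full backup needs one more critic, defined by
$$Q_K(s,a)=\gamma\,\mathbb E_{s'\sim P,\,a'\sim\pi}\big[\ell_\pi(s',a')+Q_K(s',a')\big].$$
Subtract $Q_K/\beta$ from both actor objectives, and keep the unpenalized cost critic for the switch. Training now needs behavioral log-likelihoods, which a diffusion model provides through its probability-flow ODE (Song et al., 2021). Inference is unchanged.

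With exact critics and $C(\pi_b)<l$, take $\eta=\bar\eta=4\log T/T$ and $l^-=l^+=l-\Delta$. For large $T$, Theorem 3.2 makes every iterate exactly feasible. At fixed $\beta$, it also gives $R(\pi_T)\ge R(\pi^\star)-O(\log T/T)$.

## 5 Related Work

**Behavior Regularization.** Wu et al. (2019) distinguish *policy regularization* ($\lambda=0$) from *value penalty* ($\lambda=1$), and find the latter slightly better in unconstrained experiments. Theorems 3.1 and 3.2 show that under switching this choice can decide safety. DRCORL's score-based regularizer comes from Chen et al. (2024).

**Switching Methods.** Xu et al. (2021), Gu et al. (2024b) and Guo et al. (2025) give $T^{-1/2}$ guarantees for a randomly selected or averaged iterate, without the penalty. Gu et al. (2024b) also show that adaptively chosen band weights keep unregularized iterates in the relaxed safe region. Theorem 3.2 allows arbitrary band weights and penalized cost steps, and controls the reward of individual iterates.

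**Regularized Natural Gradients.** Soft-optimal policies and their computation are studied by Neu et al. (2017) and Cen et al. (2022). Müller and Cayci (2024) show that, for a fixed reward, the continuous-time natural gradient flow passes through soft-optimal policies. Lemma A.2 extends that idea to discrete, inexact, switching updates. Last-iterate guarantees for methods with explicit multipliers appear in Ding et al. (2023) and Lu et al. (2026). They target the unregularized optimum, so their rates are not directly comparable with the one in Section 4.

## 6 Conclusion and Limitations

Among backup fractions $\lambda\in[0,1]$, only $\lambda=1$ preserves the safety of the behavioral policy in every CMDP as the step size vanishes. With that choice, gradient manipulation converges to an exact solution of (1) under the conditions of Theorem 3.3.

These results concern tabular natural gradients and make no claim about Gaussian or neural actors, or about DRCORL's benchmark performance. The counterexample uses large rewards and rare actions, with unoptimized constants. Critic accuracy is assumed in the supremum norm. The radius in (1) is determined by $\beta$ and the run rather than prescribed.

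## References

- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Cen, Cheng, Chen, Wei, Chi (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*.
- Chen, Lu, Wang, Su, Zhu (2024). Score regularized policy optimization through diffusion behavior. *ICLR*.
- Ding, Wei, Zhang, Ribeiro (2023). Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700.
- Gu et al. (2024a). Balance reward and safety optimization for safe reinforcement learning: A perspective of gradient manipulation. *AAAI*.
- Gu et al. (2024b). Enhancing efficiency of safe reinforcement learning via sample manipulation. arXiv:2405.20860.
- Guo, Zheng, Ying, Jin, Gu, Spanos, Lavaei (2025). Don't trade off safety: Diffusion regularization for constrained offline RL. arXiv:2502.12391.
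- Lu, Lin, Chen, Vaswani (2026). Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524.
- Müller, Cayci (2024). Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.
- Neu, Jonsson, Gómez (2017). A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798.
- Ng, Harada, Russell (1999). Policy invariance under reward transformations. *ICML*.
- Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Wu, Tucker, Nachum (2019). Behavior regularized offline reinforcement learning. arXiv:1911.11361.
- Xu, Liang, Lan (2021). CRPO: A new approach for safe reinforcement learning with convergence guarantee. *ICML*.
- Yu et al. (2020). Gradient surgery for multi-task learning. *NeurIPS*.

## Appendix A: Proofs of Theoretical Results

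Throughout, $f_{p,q}=\beta(pr-qc)$. Define $p_0=q_0=0$ and
$$p_{t+1}=(1-\eta_t)p_t+\eta_tw_t,\qquad q_{t+1}=(1-\eta_t)q_t+\eta_t(1-w_t).$$
The sum $p_t+q_t$ is nondecreasing, and $0\le1-p_t-q_t\le(1-\eta)^t$.

### A.1 Two Lemmas

Write $f\equiv f'$ if $f-f'=\gamma PW-W$ for a function $W$ of the state (Ng et al., 1999). Equivalent functions have the same advantages, and $A_f^\pi\equiv f$. Hence $A_f^\pi=0$ if and only if $f\equiv0$. Constants are equivalent to zero.

The first lemma collects standard facts. Its variance bound follows the total-variance idea of Azar et al. (2013).

**Lemma A.1.** *For each $f$, there is a unique positive policy $\pi[f]$ with $\ell_{\pi[f]}\equiv f$. It is smooth in $f$ and maximizes $V^\pi_f-V^\pi_{\ell_\pi}$ at every state. For any functions $u,v$, with $\pi=\pi[f+xu]$,*
$$\frac{d}{dx}V_v^{\pi}(\rho)=\mathbb E_\pi\sum_{n\ge0}\gamma^n(A_u^\pi A_v^\pi)(s_n,a_n),\qquad \Big|\frac{d}{dx}V_v^{\pi}(\rho)\Big|\le\frac{H^2}4\operatorname{osc}u\,\operatorname{osc}v .$$

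*Proof.* The function $\pi_be^{f+\gamma PW-W}$ is a policy exactly when $W=\log\sum_a\pi_be^{f+\gamma PW}$. The right side is a $\gamma$-contraction in $W$, so the solution is unique. It is smooth in $f$ by the implicit function theorem. For any policy,
$$V_f^\pi-V_{\ell_\pi}^\pi=W-V^\pi_{\log(\pi/\pi[f])}\le W,$$
with equality at $\pi[f]$.

Along $f+xu$, the derivative $\dot\ell$ is equivalent to $u$ and has mean zero under $\pi$ at each state. Thus $\dot\ell=A^\pi_{\dot\ell}=A_u^\pi$, and the policy gradient theorem gives the identity.

For the bound, center $u$ so that $|u|\le\frac12\operatorname{osc}u$. Jensen's inequality, applied to $Q_u=(1-\gamma)Hu+\gamma PV_u$, gives $Q_u^2\le Hu^2+\gamma P(V_u^2)$. Telescoping,
$$\mathbb E\sum_n\gamma^nA_u^2=\mathbb E\sum_n\gamma^n(Q_u^2-V_u^2)\le\tfrac14H^2(\operatorname{osc}u)^2 .$$
Cauchy–Schwarz finishes the proof. ∎

In particular, $\pi[0]=\pi_b$ and $\pi^{(p)}=\pi[f_{p,1-p}]$. Put $\Psi(p,q)=C(\pi[f_{p,q}])$, $\varphi(p)=R(\pi^{(p)})$ and $L=\kappa M/4$. The lemma has three consequences:

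- $\Psi$ is nonincreasing in $q$.
- $\varphi+\psi$ is nondecreasing.
- The reward and cost of $\pi[f_{p,q}]$ are $L$-Lipschitz in each of $p$ and $q$.

**Lemma A.2.** *Let $\lambda=1$ and $2\varepsilon+\kappa M\bar\eta\le M$. For arbitrary $w_t\in[0,1]$ and $\eta_t\in(0,\bar\eta]$,*
$$\pi_t=\pi[f_{p_t,q_t}+z_t],\qquad \operatorname{osc}z_t\le Z:=2\beta(2\varepsilon+\kappa M\bar\eta).$$
*Consequently, the reward and cost of $\pi_t$ are within $\Delta_0:=H^2MZ/4$ of those of $\pi[f_{p_t,q_t}]$.*

*Proof.* Start with $z_0=0$, and assume the claim at time $t$. Put $F_t=f_{w_t,1-w_t}-f_{p_t,q_t}-z_t$. Since $\lambda=1$,
$$\beta[w_tg_r+(1-w_t)g_c]=Q^{\pi_t}_{f_{w_t,1-w_t}-\ell_{\pi_t}},$$
which equals $A^{\pi_t}_{F_t}$ up to a function of the state. Hence
$$\ell_{\pi_{t+1}}=\ell_{\pi_t}+\eta_t(A_{F_t}^{\pi_t}+\beta e_t)-\zeta_t,\qquad \zeta_t(s)=\log\mathbb E_{a\sim\pi_t}e^{\eta_t(A_{F_t}^{\pi_t}+\beta e_t)} .$$
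As $A^{\pi_t}_{F_t}\equiv F_t$, the representation holds with $z_{t+1}=(1-\eta_t)z_t+\eta_t\beta e_t-\zeta_t$.

At each state, the advantage has mean zero and range at most $H\operatorname{osc}F_t$. Jensen's inequality and Hoeffding's lemma give
$$-\eta_t\beta\varepsilon\le\zeta_t\le\eta_t\beta\varepsilon+\tfrac18\eta_t^2H^2(\operatorname{osc}F_t)^2. \tag{5}$$
Since $\operatorname{osc}F_t\le2\beta M+Z\le4\beta M$,
$$\operatorname{osc}z_{t+1}\le(1-\eta_t)Z+\eta_t(4\beta\varepsilon+2\bar\eta\beta^2H^2M^2)=Z.$$
The last assertion follows from Lemma A.1. ∎

Note that $\Delta=\varepsilon+2\Delta_0+2L\bar\eta$.

### A.2 Proof of Theorem 3.1

**The instance.** Set
$$d=\tfrac{1-\lambda_0}5,\qquad \nu=\tfrac d{10},\qquad \theta=1-4d,\qquad y_*=1-2d,$$
$$D=2\log\tfrac4\nu+4,\qquad \Lambda=\tfrac2de^{2D+2D/\delta},\qquad \bar p=1-\tfrac14e^{-2D}.$$
Thus $\lambda_0=\theta-d$. We choose $N$ large, then $J$ large, and then $\bar\eta\le\nu/\Lambda$ small. The process starts at $s_1$. The absorbing state has one action, and unspecified rewards and costs are zero.

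- At $s_1$, both *take* and *skip* lead to $s_2$. *Take* pays $J/\beta$ and has behavioral log-odds $-J\bar p$.
- At $s_2$, *detour* pays $\gamma N\Lambda/\beta$ and absorbs. *Road* leads to $s_3$ and has behavioral log-odds $\gamma N\theta$.
- At $s_3$, action $i\in\{0,1,2\}$ pays $N\Lambda m_i/\beta$, costs $c_i=\gamma^{-2}\mathbf 1[i\ne0]$ and absorbs. Here $\pi_b(i)\propto e^{-Nk_i}$, with $m=(0,\,d/2,\,1)$ and $k=(0,\,dy_*/2,\,1-d^2)$.

Then $C(\pi)=\pi(\text{road})\,\pi(i\ne0)$. Choosing *take* and *detour* attains $R^*=(J+\gamma^2N\Lambda)/\beta$ at zero cost.

**Reduction to two variables.** Put $y_t=\Lambda p_t$. By (2), the log-odds of *take* are $J(p_t-\bar p)$, and
$$\pi_t(i)\propto\exp\big(N(m_iy_t-k_i)-\beta q_tc_i\big).$$
Write the log-odds of *road* as $\gamma N(x_t+\theta)$, and let $\bar m_t=\sum_i\pi_t(i)m_i$. Then $x_0=y_0=0$ and
$$x_{t+1}=(1-\eta_t)x_t-\eta_t\big[w_t\Lambda(1-\bar m_t)+E_t\big],\qquad y_{t+1}=(1-\eta_t)y_t+\eta_tw_t\Lambda, \tag{6}$$
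where
$$NE_t=(1-w_t)\beta\gamma^{-2}\pi_t(i\ne0)+\lambda D_{\rm KL}\big(\pi_t(\cdot|s_3)\,\|\,\pi_b(\cdot|s_3)\big).$$
This divergence is at most $N+\log3$. So $0\le E_t\le\lambda_0+\nu$ when $\lambda\le\lambda_0$ and $N$ is large.

The largest of the lines $m_iy-k_i$ is line $0$ for $y<y_*$, line $1$ for $y_*<y<1$, and line $2$ for $y>1$. For large $N$, every policy of the above form with $q\in[0,1]$ therefore satisfies:

- **(a)** If $y\le1-\nu$, then $\bar m\le d$.
- **(b)** If $y\ge2$, then $\Lambda(1-\bar m)\le\nu$.
- **(c)** If $y\le y_*-\nu$ or $x\le-\theta-\nu$, then $C\le\delta/2$, which forces a reward step.
- **(d)** If $y\ge y_*+\nu$ and $x\ge-\theta+\nu$, then $C\ge1-\delta/2$, which forces a cost step.

In particular, $C(\pi_b)\le\delta/2$.

**Part 1.** By (6), $x_{t+1}\le(1-\eta_t)x_t\le0$, and $y$ rises by at most $\nu$ per step.

We also have $x_t+\min\{y_t,3\}\ge-1$, by induction. If $y_t\le2$, add the two recursions and use $E_t\le1$. If $y_t\ge2$, property (b) gives
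$$x_{t+1}\ge(1-\eta_t)x_t-\eta_t(\lambda_0+2\nu), \tag{7}$$
where $\lambda_0+2\nu\le1$, while $\min\{y_{t+1},3\}\ge(1-\eta_t)\min\{y_t,3\}$. Hence $x_t\in[-4,0]$ always.

Call $t$ a *reset* if $y_t<y_*+\nu$, as holds at $t=0$. The *duration* of a block of steps is $\tau=\sum\eta_t$, and it satisfies $e^{-2\tau}\le\prod(1-\eta_t)\le e^{-\tau}$. We follow the run from an arbitrary reset.

*Phase 1: leaving the road.* Let $t_1$ be the first subsequent time with $y>1-\nu$. Put $v=x+(1-d)y$, which is at most $1$ at the reset. Before $t_1$, (a) and (6) give $v_{t+1}\le(1-\eta_t)v_t$.

After duration $\log(1/\nu)$, if $t_1$ has not occurred, we have $v\le\nu$. From then until $t_1$, either $y\le y_*-\nu$ or
$$x\le\nu-(1-d)(y_*-\nu)\le-\theta-d+2\nu\le-\theta-\nu.$$
By (c), all these steps are reward steps, and each raises $y$ by at least $\eta$. So $t_1$ occurs within duration $\log(1/\nu)+2$.

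Consider the first step after the reset that takes $y$ above $y_*+2\nu$. It starts before $t_1$, from $y\in(y_*+\nu,\,y_*+2\nu]$. It raises $y$, so it is not a cost step, and (d) shows that it starts from $x<-\theta+\nu$. At that time $v\le-\theta+\nu+(1-d)(y_*+2\nu)$. This upper bound is positive, so it persists through $t_1$. Therefore
$$x_{t_1}\le-\theta+\nu-(1-d)(2d-3\nu)\le-\theta-d.$$

*Phase 2: learning the dangerous action.* Let $t_2$ be the first time at which the product of the factors $1-\eta_t$ since $t_1$ falls below $1-d/2$. This takes duration at most $1$. Before $t_2$,
$$x\le-(\theta+d)(1-d/2)\le-\theta-d/2,$$
so all steps are reward steps. Hence $y_{t_2}\ge\Lambda d/2$.

*Phase 3: returning to the road.* Let $t_3$ be the first time at which duration $\log(4/\nu)$ has elapsed since $t_2$. Whatever steps are taken, $y\ge\frac12\Lambda de^{-2D}=e^{2D/\delta}\ge2$ on $[t_2,t_3]$. From (7) and $x_{t_2}\ge-4$,
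$$x_{t_3}\ge-\lambda_0-3\nu\ge-\theta+\nu.$$

*Phase 4: remaining unsafe.* Now (d) applies. Cost steps preserve $x\ge-\theta+\nu$, because $E_t\le\lambda_0+\nu\le\theta-\nu$. They multiply $y$ by $1-\eta$. So (d) keeps applying until the next reset, which takes finitely many steps and at least $D/(\delta\eta)$ of them.

Phases 1–3 have total duration at most $D$, and hence at most $D/\eta$ steps. The iterates with cost at least $1-\delta/2$ therefore have lower density at least $1/(1+\delta)\ge1-\delta$. The cost at each $t_1$ is at most $\delta/2$, so the run does not converge.

At a reset, $p_t\le1/2$. In Phases 1–3, $1-p_{t+1}\ge(1-\eta_t)(1-p_t)$, and in Phase 4, $p_t$ decreases. Thus $1-p_t\ge e^{-2D}/2$ always, and
$$\beta R(\pi_t)\le J\exp(-Je^{-2D}/4)+N\Lambda.$$
This is at most $\delta\beta R^*$ for large $J$.

*Rule (3).* We must bound its coefficients. At $s_3$, up to constants, $g_r=(1-p)r+qc$ and $g_c=-pr-(1-q)c$. If $g_c=0$, then $p=0$ and (c) applies. If $g_r=0$, then $p=1$ and a reward step fixes $x$. By (7), $x\ge-\lambda_0-2\nu$, so (d) applies.

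Neither direction therefore vanishes on the compact set of parameters with $x\in[-4,0]$, $p,q\ge0$, $p+q\le1$ and cost in $[\delta,1-\delta]$. On this set, $\alpha_r+\alpha_c\le G$ for some $G$ independent of $\eta$. By induction, (3) is a band rule with $\bar\eta=G\eta$ once $\eta$ is small.

**Part 2.** The policy $\pi[f_{p,0}]$ has the form above with $y=\Lambda p$ and $q=0$. The soft Bellman equation gives
$$x=\frac1N\log\frac{\sum_ie^{N(m_iy-k_i)}}{\sum_ie^{-Nk_i}}-y\le\max_i(m_iy-k_i)-y+\nu$$
for large $N$. The right side is nonincreasing in $y$. For $y\ge y_*-\nu$, it is at most $-y_*+2\nu\le-\theta-\nu$. By (c), $\Psi(p,0)\le\delta/2$ for all $p\in[0,1]$.

Take $\bar\eta$ so small that Lemma A.2 applies with $\Delta_0<\delta/2$. Inductively, $q_t=0$, $C(\pi_t)<\delta$, and every step is a reward step. Hence $p_t\to1$, and the log-odds of *take* tend to $Je^{-2D}/4$. For large $J$, this gives $\liminf_t R(\pi_t)\ge(1-\delta)R^*$. ∎

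### A.3 Proof of Theorem 3.2

**Parts 1 and 2.** Suppose $p_t>0$. Since $p_0=0$, there is $j<t$ with $p_j<p_t\le p_{j+1}$. Step $j$ raised $p$, so it was not a cost step. By Lemma A.2,
$$\Psi(p_j,q_j)\le l^++\varepsilon+\Delta_0.$$
We have $0<p_t-p_j\le\bar\eta$. Since $p+q$ never decreases, $q_t\ge q_j-\bar\eta$. Monotonicity in $q$ and the Lipschitz bound give
$$\Psi(p_t,q_t)\le\Psi(p_t,\min\{q_t,q_j\})\le\Psi(p_j,q_j)+2L\bar\eta.$$
Hence $C(\pi_t)\le l^++\Delta$.

If $p_t=0$, then $C(\pi_t)\le\Psi(0,q_t)+\Delta_0$. Here $\Psi(0,q_t)\le C(\pi_b)$ always, and $\Psi(0,q_t)\le\psi(0)+L\eta$ for $t\ge T_0$. This proves both upper bounds.

If $\psi(0)>l^++\Delta$ and $p_t=0$, then $C(\pi_t)\ge\psi(0)-\Delta_0>l^++\varepsilon$. Step $t$ is a cost step, so $p_{t+1}=0$. Induction proves the lower bound.

**Part 3.** For $t\ge T_0$,
$$|C(\pi_t)-\psi(p_t)|,\ |R(\pi_t)-\varphi(p_t)|\le\Delta_0+L\eta\le(\Delta-\varepsilon)/2. \tag{8}$$
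Thus $p_t\le p^\star$ forces a reward step. Since $T_0$ consecutive reward steps give $p\ge1-\eta$, we have $p_t\ge p^\star-\bar\eta$ at some time in $[T_0,2T_0]$. This persists, because $p$ can fall only from above $p^\star$, and by at most $\bar\eta$.

Let $t\ge2T_0$. If $p^\star=1$, then (8) gives $R(\pi_t)\ge\varphi(1)-2\Delta$. Otherwise $\psi(p^\star)=l^--\Delta$. As $\varphi+\psi$ is nondecreasing and $4L$-Lipschitz,
$$R(\pi_t)+C(\pi_t)\ge\varphi(p^\star)+\psi(p^\star)-4L\bar\eta-\Delta\ge R(\pi^\star)+l^--4\Delta.$$
Subtracting $C(\pi_t)\le l^++\Delta$ proves the reward bound.

Optimality of $\pi^\star$ gives, for every $\pi$,
$$p^\star[R(\pi)-R(\pi^\star)]\le(1-p^\star)[C(\pi)-C(\pi^\star)]+[K(\pi)-K(\pi^\star)]/\beta. \tag{9}$$
If $C(\pi)\le l^--\Delta$, the first term on the right is nonpositive. Since $p^\star>0$, this proves (4).

Finally, if $p^\star<1$, apply (9) to the minimizer $\pi$ of $C+K/\beta$ and drop nonnegative terms:
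$$2MHp^\star\ge p^\star[R(\pi^\star)+C(\pi^\star)]\ge C(\pi^\star)-C(\pi)-K(\pi)/\beta=\xi .\qquad∎$$

### A.4 Proof of Theorem 3.3

Constants in Steps 1–3 depend only on the CMDP, $\pi_b$, $\beta$, the thresholds and the inner product.

**Step 1: the coefficients are bounded.** The set $\mathcal P=\{\pi[f]:\operatorname{osc}f\le3\beta M\}$ is compact and consists of positive policies. Modulo functions of the state, $\beta g_r=A^\pi_{\beta r-\ell_\pi}$, which vanishes only at $\pi^{(1)}$. Likewise, $g_c$ vanishes only at $\pi^{(0)}$. Neither policy has cost in $[l^-,l^+]$. So $\alpha_r+\alpha_c$ is at most a constant $G$ on the part of $\mathcal P$ with cost in that interval.

For small $\eta$, induction with Lemma A.2 shows that the run stays in $\mathcal P$ and has $\eta_t\le\bar\eta:=G\eta$. In particular, $\Delta=O(\eta)$.

From now on, let $t\ge2T_0$. Section A.3 gives $p_t\ge p^\star-\bar\eta$ and $\psi(p_t)\le l^++2\Delta$. Since $\psi$ is Lipschitz, $\psi(0)<l^-$ and $\psi(1)>l^+$, we have $p_t\in[\sigma,1-\sigma]$ for a constant $\sigma>0$.

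**Step 2: band steps contract the residual.** Put $u_t=z_t+\beta(1-p_t-q_t)c$ and $\omega_t=\operatorname{osc}u_t=O(\eta)$. Then
$$\pi_t=\pi[f_{p_t,1-p_t}+u_t],\qquad u_{t+1}=(1-\eta_t)u_t-\zeta_t,\qquad F_t=\beta(w_t-p_t)(r+c)-u_t.$$
By (5),
$$\omega_{t+1}\le(1-\eta_t)\omega_t+\tfrac18\eta_t^2H^2\big(2\beta M|w_t-p_t|+\omega_t\big)^2. \tag{10}$$
Modulo functions of the state,
$$g_r=(1-p_t)A^{\pi_t}_{r+c}+O(\omega_t),\qquad g_c=-p_tA_{r+c}^{\pi_t}+O(\omega_t).$$
The function $A^\pi_{r+c}$ never vanishes, since otherwise $r+c\equiv0$ and $\psi$ would be constant. Its norm is therefore bounded below on $\mathcal P$. Substituting into (3),
$$\alpha_r=\frac1{2(1-p_t)}+O(\omega_t),\qquad \alpha_c=\frac1{2p_t}+O(\omega_t).$$
Thus $|w_t-p_t|\le\Gamma\omega_t$ for a constant $\Gamma$: gradient manipulation recovers the weight for which the current policy is nearly optimal. For small $\eta$, (10) shows that every band step satisfies
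$$\omega_{t+1}\le(1-\eta_t/2)\omega_t,\qquad |p_{t+1}-p_t|\le\Gamma\eta_t\omega_t\le2\Gamma(\omega_t-\omega_{t+1}). \tag{11}$$

**Step 3: switching stops.** By (11), $p$ moves by $O(\eta)$ over any stretch of consecutive band steps. By (8), the costs at two successive non-band steps differ by $O(\eta)$, which is less than $l^+-l^-$ for small $\eta$. So all non-band steps after $2T_0$ have the same type.

Suppose they are reward steps. Each raises $p$ by at least $\sigma\eta$ and, by (10), raises $\omega$ by at most $O(\eta^2)$. The bounded quantity $p_t-2\Gamma\omega_t$ therefore rises by at least $\sigma\eta/2$ at each reward step. By (11), it never falls at a band step. Hence there are finitely many reward steps. If they are cost steps, apply the same argument to $-p_t-2\Gamma\omega_t$.

**Step 4: convergence.** Eventually (11) holds at every step. Then $p_t$ has a limit $p_\infty\in[\sigma,1-\sigma]$, and both $\omega_t$ and $|p_t-p_\infty|$ are $O((1-\eta/2)^t)$. Smoothness of $\pi[\cdot]$ transfers this rate to the policies. The limiting cost lies in $[l^-,l^+]$, and (9) with $p_\infty$ in place of $p^\star$ shows that the limit solves (1).

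Finally, suppose a run with all $w_t\in\{0,1\}$ converges. For small $\bar\eta$, its limit lies in $\mathcal P$. Since $\eta_t\ge\eta$, the selected directions tend to zero, so the limit is $\pi^{(0)}$ or $\pi^{(1)}$. Near $\pi^{(0)}$ only reward steps are taken, and $g_r\ne0$ there. Near $\pi^{(1)}$ only cost steps are taken, and $g_c\ne0$ there. Both cases are contradictions. ∎
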